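# Sparsity-Free Inference for Cluster-Based Graphical Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster-based graphical model, $d$ observed variables are noisy copies of $K$ latent variables, and the latent precision matrix $\Theta^*$ is the object of interest. Eisenach, Bunea, Ning and Dinicu proved a Berry–Esseen bound of order $s_0\log(K\vee n)/\sqrt n+s_0/m$ for estimates of its entries, where $s_0$ is the column sparsity and $m$ is the smallest cluster size. We determine when both terms can be removed. The answer depends on an explicit effective dimension $K_{\rm eff}\ge K$. If $K_{\rm eff}/n$ stays below one, a new studentized estimator is within $C/\sqrt n$ of the standard normal law in total variation, for arbitrary graphs and all $m\ge2$. If $K_{\rm eff}/n$ has a limit of at least one, no estimator is uniformly root-$n$ consistent, even on a small neighborhood of the true parameter. Below the threshold, the variance is inflated by the factor $(1-K_{\rm eff}/n)^{-1}$, and we prove that this factor is unavoidable. We also obtain false discovery rate control throughout this range, and we remove the term $s_0/m$ for sparse graphs of any dimension.

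## 1 Introduction

A graph on thousands of variables is hard to estimate and hard to read. In neuroscience and genomics it is therefore common to group the variables first and to study a graph on the groups. Eisenach, Bunea, Ning and Dinicu (2020) gave this practice an inferential foundation. In their model, the coordinates of $X\in\mathbb R^d$ fall into unknown clusters $G_1^*,\dots,G_K^*$, each of size at least $m\ge2$, and
$$X_a=Z_j+E_a,\qquad a\in G_j^*. \tag{1}$$
Here $Z\sim\mathcal N(0,\mathbf C^*)$, and the errors $E_a\sim\mathcal N(0,\gamma_a^*)$ are independent of each other and of $Z$. We observe $n$ independent copies of $X$. The model carries two graphs:

(i) the *latent variable graph*, given by the support of $\Theta^*=\mathbf C^{*-1}$;

(ii) the *cluster-average graph*, given by the precision matrix of the within-cluster means.

The main theorem of Eisenach et al. (2020, Section 4.2.2) concerns the first graph. If each column of $\Theta^*$ has at most $s_0$ nonzero entries, their studentized estimator of $\Theta^*_{tk}$ has Kolmogorov distance at most
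$$\frac{C}{(d\vee n)^3}+\frac{C}{(K\vee n)^3}+\frac{Cs_0\log(K\vee n)}{\sqrt n}+\frac{Cs_0}{m} \tag{2}$$
from the standard normal law. This bound is informative only if the graph is very sparse and every cluster is large.

The purpose of clustering, however, is to reduce the dimension, and $K<n$ in all of their experiments. For the cluster-average graph, inverse Wishart theory makes sparsity unnecessary when $K/n$ stays below one. We find the corresponding boundary for the latent graph. It is not $K=n$.

### 1.1 Our Contributions

Let $D^*$ be the diagonal matrix of the smallest noise variances attainable by averaging within clusters, and define the effective dimension $K_{\rm eff}$:
$$D_j^*=\min\Big\{\sum_{a\in G_j^*}w_a^2\gamma_a^*:\sum_{a\in G_j^*}w_a=1\Big\}=\Big(\sum_{a\in G_j^*}\frac1{\gamma_a^*}\Big)^{-1},\qquad K_{\rm eff}=\operatorname{tr}\{(I+\Theta^*D^*)^2\}. \tag{3}$$

**1. A Berry–Esseen bound free of sparsity and cluster size.** If $K_{\rm eff}\le(1-\varepsilon)n$, Theorem 1 replaces (2) by $C/\sqrt n$, in total variation. The graph may be complete, the clusters may be pairs, and $K$ may be proportional to $n$. The estimator requires one scalar equation to be solved and has no regularization parameter.

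**2. A matching lower bound at every parameter.** Theorem 2 shows that root-$n$ inference without structural assumptions is impossible once $K_{\rm eff}/n$ reaches one, even if the clusters and noise variances are known. Below the threshold it gives a local minimax bound with an exact constant. Our estimator attains that constant whenever $\max_j|\Theta^*_{jt}\Theta^*_{jk}|/m\to0$.

**3. Consequences for sparse graphs and multiple testing.** For arbitrary $K$, Corollary 3 gives (2) without the term $s_0/m$. Theorem 4 controls the false discovery rate (FDR) under the conditions of Theorem 1.

Inference for large precision matrices has mostly relied on sparsity (Ren et al., 2015). The closest work with measurement error is Belloni, Chernozhukov and Kaul (2017). They allow estimated noise variances, but require bounded spectra and sparsity $o(\sqrt n/\log(Kn))$. In linear regression, Bradic et al. (2019) need only one of two nuisance vectors to be approximately sparse. Without sparsity, Koltchinskii (2021) estimates smooth functionals of a covariance matrix efficiently when $K\le n^\alpha$ with $\alpha<1$, a regime in which neither the threshold nor the inflation appears.

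Several of our tools are borrowed.

- Rescaling a sample resolvent by a fixed point is the idea of G-estimation (Girko, 1995; Mestre, 2008).
- Trace conditions like $K_{\rm eff}=n$ locate spectral edges (Silverstein and Choi, 1995) and limit negative regularization (LeJeune et al., 2024).
- Bai, Miao and Pan (2007) proved central limit theorems for quadratic forms in resolvents. Our normal approximation instead combines Stein's method with Gaussian integration by parts, as in Chatterjee (2009) and Nourdin and Peccati (2009).
- The lower bound turns information inequalities of the type of Bhattacharyya (1946) and Barankin (1949) into a minimax statement. Its prior is suggested by the chain-shaped statistics of Robins et al. (2008) and Kong and Valiant (2018).

To our knowledge, the finite-sample theorem and the identification of (3) as a limit for all estimators are new.

Section 2 describes the clustering step, Section 3 defines the estimator, and Section 4 states the results. The proofs are in the appendices.

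## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ for the Frobenius, nuclear and entrywise maximum norms. The coordinate vectors are $e_j$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $c_1,c_2,c_3,\varepsilon$ from Section 4. Constants $C_q$ may also depend on $q$. When the clusters are recovered, we give them their true labels. A test statistic is set to zero if a step of its construction is undefined.

### 2.2 Variable Clustering and Weighting

Put $\zeta=\{\log(d\vee n)/n\}^{1/4}$. The first $\lceil\zeta n\rceil$ observations form a pilot sample, with second moment matrix $\hat\Sigma$. Following the covariance-difference criterion of Bunea et al. (2020), we place $a$ and $b$ in the same cluster when
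$$\max_{l\ne a,b}|\hat\Sigma_{al}-\hat\Sigma_{bl}|\le\zeta .$$
For each $a$, take another member $b$ of its cluster and set $\hat\gamma_a=\hat\Sigma_{aa}-\hat\Sigma_{ab}+\zeta$.

Divide cluster $j$ into two parts whose sizes differ by at most one. Let $Y_j$, $X_j'$ and $X_j''$ be the averages of $X_a$ over the whole cluster and over its two parts, with weights proportional to $1/\hat\gamma_a$. Then $Y_j=\rho_jX_j'+(1-\rho_j)X_j''$ for a known $\rho_j$. Define
$$N_j=X_j'-X_j'',\qquad M_j=\rho_j^2X_j'-(1-\rho_j)^2X_j''.$$
Condition on the pilot sample and suppose that the clusters are correct. For a new observation,
$$S:=\operatorname{Cov}(Y)=\mathbf C^*+D,$$
where $D$ is diagonal and $D_j=\operatorname{Var}(Y_j-Z_j)=\operatorname{Cov}(N_j,M_j)$.

## 3 Estimation of the Latent Variable Graph

Let $\nu=n-\lceil\zeta n\rceil$. Let $\mathbf Y,\mathbf N,\mathbf M\in\mathbb R^{\nu\times K}$ hold the remaining observations of $Y,N,M$, divided by $\sqrt\nu$. Subscripts denote columns. Put $\hat S=\mathbf Y^T\mathbf Y$ and $\hat D=\operatorname{diag}(\mathbf N_j^T\mathbf M_j)$.

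### 3.1 A Rescaled Inverse

The matrix $\hat S-\hat D$ is unbiased for $\mathbf C^*$, but it need not be positive definite when $K$ is proportional to $n$. We subtract only a fraction of $\hat D$. On the interval of $z\ge0$ where $\hat S-z\hat D\succ0$, define
$$F(z)=z+\nu^{-1}\operatorname{tr}\{\hat S(\hat S-z\hat D)^{-1}\}.$$
The trace equals $\sum_j(1-z\lambda_j)^{-1}$, where the $\lambda_j$ are the eigenvalues of $\hat S^{-1}\hat D$. Thus $F$ is convex, $F(0)=K/\nu$, and $F$ tends to infinity at the right end of its domain. For $K<\nu$ there is a unique $\hat z$ with $F(\hat z)=1$. Our estimator is
$$\tilde\Theta=\hat zQ,\qquad Q=(\hat S-\hat z\hat D)^{-1}. \tag{4}$$
Since $S-D=\mathbf C^*$, it satisfies the exact identity
$$\Theta^*-\tilde\Theta=\Theta^*(\hat S-\hat zS)Q-\Theta^*(\hat D-D)\tilde\Theta. \tag{5}$$
Lemma 8 will show that the equation $F(\hat z)=1$ centers the first term.

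### 3.2 Estimation of the Variance

Fix $t<k$ and set
$$\hat\kappa=F'(\hat z)/\hat z,\qquad \hat P=Q\hat SQ,\qquad \hat A=\mathbf N^T\mathbf YQ,\qquad \hat B=\mathbf M^T\mathbf YQ,$$
$$\hat f_j=\tilde\Theta_{jt}\tilde\Theta_{jk},\qquad \hat v_j=\|\mathbf N_j\|^2\|\mathbf M_j\|^2+\hat D_j^2.$$
The variance estimator is
$$\hat\sigma_{tk}^2=\frac{\hat P_{tt}\hat P_{kk}+\hat P_{tk}^2}{\hat\kappa}+\sum_{j=1}^K\big\{\hat f_j^2\hat v_j-2\hat f_j(\hat A_{jt}\hat B_{jk}+\hat A_{jk}\hat B_{jt})\big\}. \tag{6}$$
The sum accounts for the estimation of $D$. The studentized statistic is $\hat T_{tk}=\sqrt\nu(\tilde\Theta_{tk}-\Theta^*_{tk})/\hat\sigma_{tk}$.

## 4 Main Theoretical Results

### 4.1 Assumptions

We use the two assumptions of Eisenach et al. (2020).

**Assumption 1.** $\lambda_{\min}(\mathbf C^*)\ge c_1>0$ and $\max_j\mathbf C^*_{jj}\le c_2$.

**Assumption 2.** $\max_a\gamma_a^*\le c_3$.

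No bound on $\lambda_{\max}(\mathbf C^*)$ is imposed. The assumptions give
$$K\le K_{\rm eff}\le\{1+c_3/(mc_1)\}^2K.$$
The upper bounds below also require $\log(d\vee n)\le cn$, which is implicit in the clustering step behind (2). We write
$$P^*=\Theta^*+\Theta^*D^*\Theta^*,\qquad s_{tk}^2=P^*_{tt}P^*_{kk}+P^{*2}_{tk}.$$

### 4.2 A Berry–Esseen Bound without Sparsity

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that, if $\log(d\vee n)\le cn$ and $K_{\rm eff}\le(1-\varepsilon)n$, then*
$$\max_{t<k}\ \sup_{\mathcal B\ {\rm Borel}}\big|\mathbb P(\hat T_{tk}\in\mathcal B)-\mathbb P(\mathcal N(0,1)\in\mathcal B)\big|\le\frac C{\sqrt n}.$$
*Moreover, for each $t<k$, with probability at least $1-C/\sqrt n$ we have $\hat\sigma_{tk}^2\ge c$ and*
$$\Big|\hat\sigma_{tk}^2-\frac{s_{tk}^2}{1-K_{\rm eff}/n}\Big|\le C\zeta+\frac Cm\max_j|\Theta^*_{jt}\Theta^*_{jk}|. \tag{7}$$

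The interval $\tilde\Theta_{tk}\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_{tk}/\sqrt\nu$ therefore has coverage $1-\alpha+O(n^{-1/2})$. The last term in (7) affects only its length.

### 4.3 Sharpness of the Threshold and of the Variance

For $r\in(0,1)$, let $\mathcal U_r=\{\mathbf C:(1-r)\mathbf C^*\preceq\mathbf C\preceq(1+r)\mathbf C^*\}$. The partition and the noise variances are held fixed as $\mathbf C$ varies.

**Theorem 2.** *Take any sequence of models satisfying Assumptions 1 and 2, with $K_{\rm eff}/n\to\delta^*\in[0,\infty]$ and $s_{tk}\to s$. Let $\hat\theta$ be any sequence of estimators, which may use the partition, the noise variances and $\mathbf C^*$. For all $r\in(0,1)$ and $H>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathbf C\in\mathcal U_r}\mathbb E_{\mathbf C}\min\big[n\{\hat\theta-(\mathbf C^{-1})_{tk}\}^2,\,4H^2\big]\ \ge\ \Big\{\frac1H+\frac{\sqrt{(1-\delta^*)_+}}s\Big\}^{-2}.$$

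If $\delta^*\ge1$, the right side is $H^2$. For every $H$, the error then exceeds $H/(2\sqrt n)$ with worst-case probability at least $1/5-o(1)$. Uniform root-$n$ consistency is thus impossible.

If $\delta^*<1$, the right side increases to $s^2/(1-\delta^*)$ as $H\to\infty$. By (7), $\tilde\Theta_{tk}$ attains this value, in the limit $r\to0$, whenever $\zeta\to0$ and $\max_j|\Theta^*_{jt}\Theta^*_{jk}|/m\to0$. This covers all pairs when $m\to\infty$. For every $m\ge2$, it covers nonadjacent pairs with no common neighbor. In the remaining cases we do not claim that the cost of estimating $D$ is optimal.

The theorems also separate the two graphs. Suppose $\mathbf C^*=I$, the clusters are pairs, and $\gamma_a^*=2$. Then $K_{\rm eff}=4K$. Sparsity-free inference for the latent graph stops at $K=n/4$, while it continues up to $K=n$ for the cluster-average graph.

### 4.4 Sparse Graphs of Arbitrary Dimension

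Above the threshold some structure is needed. Under sparsity, Theorem 1 can be applied after screening, in the manner of Wasserman and Roeder (2009).

From the first half of the data, compute the clusters and $\hat{\mathbf C}=\hat S-\hat D$. For $l\in\{t,k\}$, compute the CLIME estimator (Cai, Liu and Luo, 2011)
$$\hat\theta_l\in\arg\min\{\|\theta\|_1:\|\hat{\mathbf C}\theta-e_l\|_\infty\le\lambda\},\qquad\lambda=C_0\sqrt{\log(K\vee n)/n}.$$
For each $l$, draw $\lceil n/\log n\rceil$ indices independently, with probabilities proportional to the absolute entries of $\hat\theta_l$. Let $J$ consist of $t$, $k$ and the drawn indices. Apply Sections 2.2 and 3 to the second half of the data, using only the clusters in $J$. Let $\hat T^J_{tk}$ be the resulting statistic, centered at $\Theta^*_{tk}$.

**Corollary 3.** *Let Assumptions 1 and 2 hold, let $\log(d\vee n)\le cn$, and let $C_0$ be a sufficiently large constant. For every $K$ and every $m\ge2$,*
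$$\max_{t<k}\sup_x|\mathbb P(\hat T^J_{tk}\le x)-\Phi(x)|\le Cs_0\log(K\vee n)/\sqrt n .$$

This version spends half of the sample on screening, which lengthens the interval by a constant factor.

### 4.5 Application to FDR Control

Let $h=K(K-1)/2$ and $p_{tk}=2\bar\Phi(\sqrt\nu|\tilde\Theta_{tk}|/\hat\sigma_{tk})$. Put $\alpha_i=i\alpha/(h\sum_{j\le h}j^{-1})$. The procedure of Benjamini and Yekutieli (2001) finds the largest $i$ for which the $i$th smallest $p$-value is at most $\alpha_i$. It rejects the corresponding $i$ hypotheses $\Theta^*_{tk}=0$.

**Theorem 4.** *Under the conditions of Theorem 1, this procedure has $\mathrm{FDR}\le\alpha+Cn^{-1/3}$ for every $\alpha\in[1/n,1)$.*

In Eisenach et al. (2020), the excess over $\alpha$ is of the order of (2) multiplied by the number of true null hypotheses. When most pairs are null, that bound requires $K=o(n^{1/4})$.

## Appendix A. Inference below the Threshold

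### A.1 Main Proofs

The condition $\log(d\vee n)\le cn$ lets us take $n$ large and $\zeta$ small.

**Lemma 5 (Pilot sample).** *With probability at least $1-n^{-3}$, the clusters are recovered, $D_j^*\le D_j\le D_j^*+2\zeta$ for all $j$, and the noise variances of $X_j'$ and $X_j''$ are at most $C/m$.*

*Proof.* By Bernstein's inequality, $\|\hat\Sigma-\Sigma\|_{\max}\le C\zeta^{3/2}<\zeta/2$ with this probability, where $\Sigma=\operatorname{Cov}(X)$. Population covariance differences vanish within a cluster. If $a,b$ lie in different clusters, choose further members $a',b'$ of their respective clusters. Then
$$(\Sigma_{aa'}-\Sigma_{ba'})+(\Sigma_{bb'}-\Sigma_{ab'})\ge2c_1,$$
so the rule separates $a$ and $b$ when $\zeta<c_1/2$.

On the same event, $\gamma_a^*<\hat\gamma_a\le\gamma_a^*+2\zeta$. The chosen weights minimize $\sum w_a^2\hat\gamma_a$. Comparison with the weights in (3) gives the bound on $D_j$. Comparison with equal weights on each part gives the last claim. ∎

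Condition on such a pilot sample, and write $\Theta=\Theta^*$. Define
$$\delta=\nu^{-1}\operatorname{tr}\{(I+\Theta D)^2\},\quad\kappa=(1-\delta)^{-1},\quad P=\Theta S\Theta,$$
$$A=\operatorname{Cov}(N,Y)\Theta,\qquad B=\operatorname{Cov}(M,Y)\Theta.$$
By Lemma 5, $|\delta-K_{\rm eff}/n|+\|P-P^*\|\le C\zeta$. In particular $K/\nu\le\delta\le1-\varepsilon/2$.

The variable $N_j$ involves only the noise in cluster $j$. Hence $A=\operatorname{diag}(\eta_j)\Theta$ with $\eta_j=\operatorname{Cov}(N_j,Y_j)$, and $\|A\|\le C/m$. The matrix $\operatorname{Cov}(M,Y)$ equals $\operatorname{diag}(2\rho_j-1)\mathbf C^*$ plus a bounded diagonal matrix, so $\|B\|\le C$.

Let $f_j=\Theta_{jt}\Theta_{jk}$ and $v_j=\operatorname{Var}(N_jM_j)\le C/m$. Set
$$\sigma^2=\kappa(P_{tt}P_{kk}+P_{tk}^2)+\omega,\qquad\omega=\sum_j\{f_j^2v_j-2f_j(A_{jt}B_{jk}+A_{jk}B_{jt})\}.$$
By Cauchy–Schwarz, $|\omega|\le C\max_j|f_j|/m$. Isserlis' formula, followed by conditioning on $Z$, gives
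$$\sigma^2\ge\operatorname{Var}\Big\{(\Theta Y)_t(\Theta Y)_k-\sum_jf_jN_jM_j\Big\}\ge\operatorname{Var}\{(\Theta Z)_t(\Theta Z)_k\}\ge c_2^{-2}. \tag{8}$$

Theorems 1 and 4 follow from the next proposition, which is proved in Section A.3.

**Proposition 6 (Approximate Stein identity).** *There are random variables $T,\xi_1,\xi_2$ such that, for all $q\ge1$,*
$$\mathbb P(T\ne\hat T_{tk})+\mathbb P(|\hat\sigma_{tk}^2-\sigma^2|>n^{-1/4})\le C_qn^{-q},\qquad\|\xi_1\|_{L^q}+\|\xi_2\|_{L^q}\le C_qn^{-1/2}.$$
*For every bounded, Lipschitz, piecewise $C^1$ function $\varphi$,*
$$\mathbb E\{\varphi'(T)-T\varphi(T)\}=\mathbb E\{\xi_1\varphi'(T)+\xi_2\varphi(T)\}. \tag{9}$$

**Proof of Theorem 1.** For continuous $g:\mathbb R\to[0,1]$, Stein's equation $\varphi'(y)-y\varphi(y)=g(y)-\int g\,d\Phi$ has a $C^1$ solution with $|\varphi|,|\varphi'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). So (9) gives $|\mathbb Eg(T)-\int g\,d\Phi|\le C/\sqrt n$. The supremum over such $g$ is the total variation distance. Adding the exceptional probabilities in Lemma 5 and Proposition 6 proves the first claim. The second follows from (8), the bound on $\omega$, and $\zeta\ge n^{-1/4}$. ∎

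**Proof of Theorem 4.** Let $x_n=4\sqrt{\log n}$, so that $\bar\Phi(x_n)\ge n^{-9}$. Put $\mathcal M=\sup_{0\le x\le x_n}\mathbb P(T>x)/\bar\Phi(x)$. For $0\le x\le x_n$, the function
$$\varphi(y)=\sqrt{2\pi}\,e^{y^2/2}\,\Phi(y\wedge x)\,\bar\Phi(y\vee x)$$
solves $\varphi'(y)-y\varphi(y)=1\{y\le x\}-\Phi(x)$. With $g(y)=(1+y)e^{y^2/2}$, the Mills ratio bounds give
$$|\varphi(y)|+|\varphi'(y)|\le C\bar\Phi(x)g(y_+\wedge x)\le C.$$
Also,
$$\mathbb Eg(T_+\wedge x)\le1+\mathcal M\int_0^xg'(y)\bar\Phi(y)\,dy\le1+C\mathcal M\log n.$$

In (9), the event $|\xi_1|+|\xi_2|>n^{-2/5}$ contributes $O(n^{-10})$. Hence $\mathcal M\le1+Cn^{-2/5}(1+\mathcal M\log n)$, and so $\mathcal M\le1+Cn^{-1/3}$. The same argument applies to $-T$. Every null $p$-value therefore satisfies
$$\mathbb P(p_{tk}\le u)\le(1+Cn^{-1/3})u\qquad\text{for }u\ge n^{-4},$$
a range that includes $\alpha_1$.

If $R\ge1$ hypotheses are rejected, then $1/R=\sum_{i\ge R}\{i(i+1)\}^{-1}$. Thus
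$$\mathrm{FDR}\le\sum_{(t,k)\ {\rm null}}\ \sum_{i\ge1}\frac{\mathbb P(p_{tk}\le\alpha_{i\wedge h})}{i(i+1)}\le(1+Cn^{-1/3})\alpha,$$
because $\sum_{i\ge1}(i\wedge h)/\{i(i+1)\}=\sum_{j\le h}j^{-1}$. Failure of the pilot event adds at most $n^{-3}$. ∎

### A.2 Key Lemmas

One observation is a linear function of a standard Gaussian vector in $\mathbb R^{K+d}$. Stack these vectors, divided by $\sqrt\nu$, into a matrix $x$ with independent $\mathcal N(0,1/\nu)$ entries. A linear form $L$ of one observation, with coefficient vector $l$, has sample vector $\mathbf L=xl$. Distances between values of $x$ are Frobenius distances. Put
$$U=\mathbf YS^{-1/2},\quad V=U^TU,\quad\Lambda=S^{-1/2}DS^{-1/2},\quad\hat\Lambda=S^{-1/2}\hat DS^{-1/2},$$
$$R=(I-\Lambda)^{-1}=S^{1/2}\Theta S^{1/2},\qquad z_*=1-\operatorname{tr}R/\nu.$$
The entries of $U$ are independent $\mathcal N(0,1/\nu)$. We have $\|S^{-1/2}\|\le C$, $I\preceq R\preceq CI$, $\operatorname{tr}R^2=\nu\delta$, and $1-\delta\le z_*\le1$.

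**Lemma 7 (Localization).** *There is a $C$-Lipschitz function $\chi(x)\in[0,1]$ with $\mathbb P(\chi<1)\le Ce^{-cn}$ such that, on an open set containing its support,*
$$\|U\|+\max_j(\|\mathbf N_j\|+\|\mathbf M_j\|)\le C,\quad V-\hat z\hat\Lambda\succeq cI,\quad c\le\hat z\le1,\quad c\le F'(\hat z)\le C.$$

*Proof. Step 1: a spectral gap.* We use Gordon's (1988) inequality in the following form (Thrampoulidis, Oymak and Hassibi, 2015). For continuous $\psi$ and independent standard Gaussian vectors $g_1\in\mathbb R^\nu$ and $g_2\in\mathbb R^K$,
$$\mathbb P\Big[\min_{\|v\|=1}\{\|Uv\|+\psi(v)\}<y\Big]\le2\,\mathbb P\Big[\min_{\|v\|=1}\Big\{\frac{\|g_1\|+g_2^Tv}{\sqrt\nu}+\psi(v)\Big\}\le y\Big].$$

Let $R_\varrho=(I-\varrho\Lambda)^{-1}$ and $\phi(\varrho)=\operatorname{tr}R_\varrho/\nu+z_*/\varrho$. Then $\phi(1)=1$. Since $\Lambda R^2=R^2-R$, we have $\phi'(1)=\delta-1$, and $\phi''\le C$ on a fixed neighborhood of $1$. So there is a constant $\varrho>1$ with $\phi(\varrho)\le1-c$ and $0\prec R_\varrho\preceq CI$.

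For a unit vector $v$, we have $v^TR_\varrho^{-1}v+\varrho v^T\Lambda v=1$. Two applications of Cauchy–Schwarz give
$$|g_2^Tv|/\sqrt\nu+(z_*v^T\Lambda v)^{1/2}\le(g_2^TR_\varrho g_2/\nu+z_*/\varrho)^{1/2}.$$
Take $\psi(v)=-(z_*v^T\Lambda v)^{1/2}$, and apply Bernstein's inequality to $\|g_1\|^2$ and $g_2^TR_\varrho g_2$. With probability $1-Ce^{-cn}$, we obtain $\|Uv\|\ge(z_*v^T\Lambda v)^{1/2}+c$ for all unit $v$. Hence, for a constant $b>0$, the event
$$\mathcal E_0=\{\|U\|\le3,\ V-z_*\Lambda\succeq4bI\}$$
has probability at least $1-Ce^{-cn}$.

*Step 2: the trace.* Let $Q_*=(V-z_*\Lambda)^{-1}$ and $\beta=1-\operatorname{tr}(VQ_*)/\nu$. Let $\chi_0=\{1-\operatorname{dist}(x,\mathcal E_0)/r\}_+$ for a small constant $r$. The function $\chi_0\beta$ is $C$-Lipschitz. It therefore has sub-Gaussian fluctuations of order $n^{-1/2}$ about its mean $\bar\beta$.

Integration by parts in the entries of $U$ gives, in operator norm,
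$$\mathbb E(\chi_0VQ_*)=\mathbb E\{\chi_0(\beta Q_*-Q_*VQ_*/\nu)\}+O(n^{-1})=\bar\beta\,\mathbb E(\chi_0Q_*)+O(n^{-1/2}).$$
Suppose $\bar\beta\ge z_*$. Substituting $VQ_*=I+z_*\Lambda Q_*$ shows that both sides equal $(I-z_*\Lambda/\bar\beta)^{-1}+O(n^{-1/2})$. Taking traces gives $\phi_1(\bar\beta)=O(n^{-1/2})$, where
$$\phi_1(y)=y-1+\nu^{-1}\operatorname{tr}(I-z_*\Lambda/y)^{-1}.$$
This function is convex on $[z_*,\infty)$, with $\phi_1(z_*)=0$ and $\phi_1'(z_*)=(1-\delta)/z_*\ge c$. Thus $\bar\beta\le z_*+Cn^{-1/2}$ in all cases. It follows that $\beta\le z_*+b/4$ with probability $1-Ce^{-cn}$.

*Step 3: the root.* Let $\mathcal E$ be the part of $\mathcal E_0$ on which
$$\beta\le z_*+b/4,\qquad\max_j(\|\mathbf N_j\|+\|\mathbf M_j\|)\le C,\qquad\|\hat D-D\|\le r.$$
By Bernstein's inequality and $K\le n$, it has probability $1-Ce^{-cn}$. Put $z_1=z_*+b$. On $\mathcal E$,
$$V-z_1\Lambda\succeq3bI,\qquad z_1+\nu^{-1}\operatorname{tr}\{V(V-z_1\Lambda)^{-1}\}\ge z_1+1-\beta\ge1+3b/4.$$

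Within distance $2r$ of $\mathcal E$, the matrix $V$ moves by at most $Cr$, and $\|\hat\Lambda-\Lambda\|\le Cr$. For small $r$, this neighborhood therefore satisfies $V\succeq bI$, $V-z_1\hat\Lambda\succeq bI$ and $F(z_1)>1$. So $\hat z<z_1$, which gives $V-\hat z\hat\Lambda\succeq bI$ and $F'(\hat z)\le C$.

Finally, $F(z)\ge z$ gives $\hat z\le1$, and convexity gives $\hat zF'(\hat z)\ge1-K/\nu\ge c$. Take $\chi=\{1-\operatorname{dist}(x,\mathcal E)/r\}_+$. ∎

From now on, pointwise bounds refer to the open set in Lemma 7. We use the following conventions.

- $\partial f[H]$ is the derivative of $f(x)$ in direction $H$.
- A function is *regular* if it and its gradient are bounded by $C$.
- A deterministic vector $u$ is *admissible* if $\|S^{-1/2}u\|\le C$.
- $f\approx g$ means that $f-g$, restricted to the support of $\chi$, has $L^q$ norm at most $C_qn^{-1/2}$ for every $q$.

If $f$ is regular, then $\chi f$ is $C$-Lipschitz. Gaussian concentration gives
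$$f\text{ regular and }|\mathbb E\chi f|\le Cn^{-1/2}\quad\Longrightarrow\quad f\approx0. \tag{10}$$
Implicit differentiation of $F(\hat z)=1$ gives
$$|\partial\hat z|\le\frac C\nu\big(\|\partial V\|_*+\|\partial\hat D\|_*\big),\qquad\partial Q=-Q(\partial\hat S-\hat z\,\partial\hat D-\hat D\,\partial\hat z)Q. \tag{11}$$
Also $\|\partial V[H]\|+\|\partial\hat D[H]\|\le C\|H\|_F$. So $S^{1/2}QS^{1/2}$ and its derivative are bounded in operator norm. Consequently $\hat z$, $\hat\kappa$, $\hat v_j$, the entries of $\hat P,\hat A,\hat B$, and $u^TQw$ for admissible $u,w$ are all regular. The same holds for $\hat\sigma_{tk}^2$, since $(\hat f_j)_j$ and its derivative are bounded in $\ell_1$ norm.

For an $\mathbb R^\nu$-valued function $y(x)$, let $\operatorname{div}_Ly$ be the trace of the linear map $e\mapsto\partial y[el^T]$ on $\mathbb R^\nu$. Gaussian integration by parts reads
$$\nu\,\mathbb E(\chi g\,\mathbf L^Ty)=\mathbb E\{\chi g\operatorname{div}_Ly+\partial(\chi g)[yl^T]\}. \tag{12}$$

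**Lemma 8 (Divergences).** *Let $\operatorname{Var}L\le C$, let $u=\operatorname{Cov}(Y,L)$, and let $w$ be admissible. Put $r_L^2=\sum_j\{\operatorname{Cov}(N_j,L)^2+\operatorname{Cov}(M_j,L)^2\}\le Cn$. Then $u$ is admissible, and*
$$\operatorname{div}_L(\mathbf YQw)=\nu\hat z\,u^TQw+O(1+r_L),$$
$$\operatorname{div}_L(\mathbf YQ\hat DQw)=\nu\hat z\,u^TQ\hat DQw-\nu\{F'(\hat z)-1\}u^TQw+O(1+r_L).$$

*Proof.* We have $u^TS^{-1}u\le\operatorname{Var}L$. In direction $el^T$,
$$\partial\mathbf Y=eu^T,\qquad\partial\hat S=\mathbf Y^Teu^T+ue^T\mathbf Y,\qquad\partial\hat D_j=e^Th_j, \tag{13}$$
where $h_j=\operatorname{Cov}(N_j,L)\mathbf M_j+\operatorname{Cov}(M_j,L)\mathbf N_j$.

Consider the first divergence. The terms $\partial\mathbf Y$ and $\mathbf Y^Teu^T$ contribute $\{\nu-\operatorname{tr}(\hat SQ)\}u^TQw$. This equals $\nu\hat z\,u^TQw$ because $F(\hat z)=1$. The terms $ue^T\mathbf Y$ and $\partial\hat z$ give bounded maps of rank one, whose traces are $O(1)$. The term $\partial\hat D$ contributes $\hat z\sum_j(h_j^T\mathbf YQe_j)(Qw)_j$, which is $O(r_L)$ by Cauchy–Schwarz.

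In the second divergence, $\partial\mathbf Y$ and the first factor $Q$ give $\nu\hat z\,u^TQ\hat DQw$ in the same way. The term $\mathbf Y^Teu^T$ from the second factor $Q$ gives $-\operatorname{tr}(\hat SQ\hat DQ)u^TQw$, and this trace is $\nu\{F'(\hat z)-1\}$. Every other term is a bounded map of rank one or contains $\partial\hat D$, and is bounded as before. ∎

**Lemma 9 (Consistency).** *For admissible $u,w$, and uniformly in $i,j$,*
$$u^T\tilde\Theta w\approx u^T\Theta w,\quad\hat A_{ij}\approx A_{ij},\quad\hat B_{ij}\approx B_{ij},\quad\hat\kappa\approx\kappa,\quad\hat P_{ij}\approx\kappa P_{ij},\quad\hat\sigma_{tk}^2\approx\sigma^2.$$

*Proof.* Let $L$ be $N_i$, $M_i$ or $u^T\Theta Y$. Then $\operatorname{Var}L$ and $\|\mathbf L\|$ are bounded. Lemma 8, (12) with $g=1$, and (10) give
$$\mathbf L^T\mathbf YQw\approx\operatorname{Cov}(L,Y)\tilde\Theta w. \tag{14}$$
We have $\hat D_j\approx D_j$. By Minkowski's inequality, $\|(\hat D-D)v\|\approx0$ for any deterministic $v$ of bounded norm. Now (5) and (14), with $L=u^T\Theta Y$, give the first claim. Taking $L=N_i$ and $L=M_i$ gives the next two.

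The second formula of Lemma 8, with $L=(\Theta Y)_i$, similarly gives
$$\{\Theta(\hat S-\hat zS)Q\hat DQ\}_{ij}\approx-\{F'(\hat z)-1\}(\Theta SQ)_{ij}.$$
By (5), the left side is $\approx(\Theta DQ-\hat zQ\hat DQ)_{ij}$. This equals $(\Theta SQ-\hat P)_{ij}$, since $\Theta S=I+\Theta D$ and $\hat P=Q+\hat zQ\hat DQ$. Therefore
$$\hat P_{ij}\approx\hat\kappa(\Theta S\tilde\Theta)_{ij}\approx\hat\kappa P_{ij}.$$

By definition, $\hat z=1-\{K+\operatorname{tr}(\hat D\tilde\Theta)\}/\nu$ and $\hat z\hat\kappa=1+\operatorname{tr}(\hat D\hat P)/\nu$. Averaging the diagonal entries gives
$$1\approx\hat\kappa\big[1-\{K+\operatorname{tr}(D\Theta)+\operatorname{tr}(DP)\}/\nu\big]=\hat\kappa(1-\delta).$$

It remains to handle the sum in (6). We record a rule that will be used again. Consider a sum over $j\le K$ of products of a fixed number of factors, each of which is $\approx$ a bounded deterministic value. Suppose that at least three of the deterministic sequences have bounded $\ell_2$ norm, and let $a_j$ be the largest of their absolute values. By Hölder's inequality, replacing all factors by their deterministic values has $L^q$ error at most
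$$C_qn^{-1/2}\sum_j(a_j+n^{-1/2})^2\le C_qn^{-1/2}. \tag{15}$$
Since $\hat v_j\approx v_j$, this rule gives $\hat\sigma_{tk}^2\approx\sigma^2$. ∎

### A.3 Proof of Proposition 6

Let $L=(\Theta Y)_t$, with coefficient vector $l$, and let $u=S\Theta e_t$. Then $r_L^2=\sum_j(A_{jt}^2+B_{jt}^2)\le C$. Let $l_j$ be the coefficient vector of $N_j$. Define
$$H_0=\mathbf YQe_kl^T,\qquad H_j=\mathbf M_jl_j^T,\qquad H=H_0-\sum_j\Theta_{jt}\tilde\Theta_{jk}H_j.$$
All of these have bounded Frobenius norm.

*Step 1: the derivative along $H$.* In direction $H_0$, (13) gives $\partial\hat D_j=A_{jt}\hat B_{jk}+B_{jt}\hat A_{jk}$, and $\partial V$ has rank at most two. By (11), $\partial\hat z=O(n^{-1/2})$, and
$$-\partial\tilde\Theta_{tk}[H_0]=(u^T\tilde\Theta e_t)\hat P_{kk}+(u^T\tilde\Theta e_k)\hat P_{tk}-\sum_j\hat f_j(A_{jt}\hat B_{jk}+B_{jt}\hat A_{jk})+O(n^{-1/2}).$$

Direction $H_j$ changes only the $j$th columns of $\mathbf Y,\mathbf N,\mathbf M$. Here $\partial\mathbf Y=\eta_j\mathbf M_je_j^T$ and
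$$\partial\hat D_j=\operatorname{Var}(N_j)\|\mathbf M_j\|^2+D_j\hat D_j=:\check v_j\approx v_j.$$
By (11), $\partial\hat z=O(n^{-1})$. So for every $i$,
$$\partial\tilde\Theta_{ik}[H_j]=\tilde\Theta_{ij}\tilde\Theta_{jk}\check v_j-\eta_j(\tilde\Theta_{ij}\hat B_{jk}+\hat B_{ji}\tilde\Theta_{jk})+O(n^{-1}). \tag{16}$$
Take $i=t$, and use Lemma 9, rule (15) and $\eta_j\Theta_{ji}=A_{ji}$. The two derivative formulas add up to
$$-\partial\tilde\Theta_{tk}[H]\approx\kappa(P_{tt}P_{kk}+P_{tk}^2)+\omega=\sigma^2. \tag{17}$$

*Step 2: integration by parts.* By (5),
$$\Theta_{tk}-\tilde\Theta_{tk}=(\mathbf L^T\mathbf YQe_k-\hat z\,u^TQe_k)-\sum_j\Theta_{jt}\tilde\Theta_{jk}(\mathbf N_j^T\mathbf M_j-D_j).$$
Apply (12) and Lemma 8 to the first term. For each summand, apply (12) with
$$\operatorname{div}_{N_j}(\tilde\Theta_{jk}\mathbf M_j)=\nu D_j\tilde\Theta_{jk}+\partial\tilde\Theta_{jk}[H_j].$$
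For bounded $g$ with bounded gradient, this gives
$$\nu\,\mathbb E\{\chi g(\Theta_{tk}-\tilde\Theta_{tk})\}=\mathbb E\{\partial(\chi g)[H]+\chi g\,\xi\}, \tag{18}$$
where $\xi$ does not depend on $g$. By (16) with $i=j$,
$$|\xi|\le C+C\sum_j|\Theta_{jt}|\big(|\hat B_{jk}|+|\tilde\Theta_{jk}|+n^{-1}\big).$$
Lemma 9, Cauchy–Schwarz and $K\le n$ show that $\xi$ has $L^q$ norm at most $C_q$ on the support of $\chi$.

*Step 3: studentization.* Let $\check\sigma^2=\max(\hat\sigma_{tk}^2,\sigma^2/2)$. Define $T=\sqrt\nu(\tilde\Theta_{tk}-\Theta_{tk})/\check\sigma$ on the support of $\chi$, and $T=0$ elsewhere. Lemma 9, (8) and Markov's inequality give $\|T\|_{L^q}\le C_q$ and the two probability bounds in the proposition.

Use $g=\varphi(T)/\check\sigma$ in (18). The chain rule holds almost everywhere, since the gradient of $T$ vanishes almost everywhere on each level set. The derivatives of $\chi$ and $\check\sigma$ along $H$ are bounded, and
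$$\partial T[H]=\sqrt\nu\,\partial\tilde\Theta_{tk}[H]/\check\sigma+O(|T|).$$
Dividing (18) by $-\sqrt\nu$ yields
$$\mathbb E\{\chi T\varphi(T)\}=\mathbb E\Big\{\chi\varphi'(T)\frac{-\partial\tilde\Theta_{tk}[H]}{\check\sigma^2}\Big\}+\nu^{-1/2}\,\mathbb E\{\xi'\varphi'(T)+\xi''\varphi(T)\},$$
where $\xi'$ and $\xi''$ have $L^q$ norms at most $C_q$ and do not depend on $\varphi$. The ratio is $\approx1$ by (17) and Lemma 9. The variables $1-\chi$ and $(1-\chi)T$ are exponentially small in every $L^q$. Collecting terms proves (9). ∎

## Appendix B. The Lower Bound

The notation of this appendix is independent of Appendix A.

### B.1 Proof of Theorem 2

*Reduction.* Let $Y_j$ be the cluster average with weights attaining the minimum in (3). The residuals $X_a-Y_j$ are uncorrelated with $Y$, hence independent of it, and their law does not involve $\mathbf C$. So $Y$ is sufficient. Put
$$S=\mathbf C^*+D^*,\quad R=S^{1/2}\Theta^*S^{1/2},\quad a=S^{1/2}\Theta^*e_t,\quad b=S^{1/2}\Theta^*e_k.$$
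Then $I\preceq R\preceq CI$, $\operatorname{tr}R^2=K_{\rm eff}$, $\|a\|+\|b\|\le C$, and $s_{tk}^2=\|a\|^2\|b\|^2+(a^Tb)^2\ge c$.

Choose a constant $r_0>0$ so small that $\mathbf C_\Delta=\mathbf C^*+S^{1/2}\Delta S^{1/2}$ belongs to $\mathcal U_r$ for all symmetric $\Delta$ with $\|\Delta\|\le r_0$. Under this parameter, the data reduce to $n$ copies of $\mathcal N(0,I+\Delta)$. Call their law $\mathbb P_\Delta$, and set $\mathbb P_\Delta=\mathbb P_0$ if $\|\Delta\|>r_0$. The rescaled target is
$$\psi(\Delta)=\sqrt n\{(\mathbf C_\Delta^{-1})_{tk}-\Theta^*_{tk}\}=\sqrt n\sum_{p\ge1}(-1)^pa^T\Delta(R\Delta)^{p-1}b. \tag{19}$$

*Chains.* Let $\delta=\delta^*\wedge1$. Set some eigenvalues of $R$ to zero, if necessary, to obtain $R_0$ with $\operatorname{tr}R_0^2/n\to\delta$. An *interior vector* is
$$u=R_0^{1/2}\varsigma/\sqrt n,$$
where $\varsigma$ has independent uniform signs as coordinates in the eigenbasis of $R$. It satisfies
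$$\mathbb Euu^T=R_0/n,\qquad\|u\|^2\le u^TRu=\operatorname{tr}R_0^2/n.$$

For a small $\tau>0$, a *chain of length $\ell$* is the matrix
$$\tau\sum_{i=1}^\ell\epsilon_i(u_{i-1}u_i^T+u_iu_{i-1}^T),\qquad u_0=n^{-1/4}a,\quad u_\ell=n^{-1/4}b.$$
Here $u_1,\dots,u_{\ell-1}$ are independent interior vectors, and the signs $\epsilon_i=\pm1$ are independent of them. We view the chain as a path with signed edges. Its *parity* is $\pi=\prod_i\epsilon_i$.

*The priors.* Fix an integer $\bar\ell$, and set
$$v=s^2\sum_{\ell=1}^{\bar\ell}\delta^{\ell-1},\qquad N_\ell=\lceil H\tau^{-\ell}/v\rceil,$$
with $0^0=1$. For $\vartheta\in[-1,1]$, let $\Delta$ be a sum of independent chains, with $N_\ell$ chains of each length $\ell\le\bar\ell$. The signs of a chain of length $\ell$ have density $1+(-1)^\ell\vartheta\pi$ with respect to the uniform law. Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_1$ consists of one chain of each length.

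Constants may now depend on $\bar\ell$ and $H$. We write $o(1)$ for terms that vanish, uniformly in $\vartheta$, when first $n\to\infty$ and then $\tau\to0$. The next two lemmas are proved in Section B.2.

**Lemma 10 (Movement of the target).** *For fixed small $\tau$, $\|\Delta\|\le4\tau$ with probability tending to one as $n\to\infty$. There is a deterministic $\psi_0$, not depending on $\vartheta$, such that $\psi(\Delta)=\psi_0+\vartheta H+o_P(1)$. Both statements also hold for $\Delta_0$, with the same $\psi_0$.*

Let $\bar{\mathbb E}$ denote expectation over the chains of $\Delta_1$ with uniform signs. Write $\pi_\ell$ for their parities, and put
$$W=\sum_\ell(-1)^\ell N_\ell\pi_\ell\prod_{\ell'\ne\ell}\{1+(-1)^{\ell'}\vartheta\pi_{\ell'}\},\qquad\mathcal L=\frac{d\mathbb P_{\Delta_0+\Delta_1}}{d\mathbb P_{\Delta_0}}.$$

**Lemma 11 (Information).** *Uniformly over $\|\Delta_0\|\le4\tau$,*
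$$\mathbb E_{\Delta_0}\big[\{\bar{\mathbb E}(W\mathcal L)\}^2\big]=H^2/v+o(1).$$

*Conclusion.* Let $\mathcal R$ be the supremum in Theorem 2. Let $g$ be $\sqrt n(\hat\theta-\Theta^*_{tk})-\psi_0$, clipped to $[-H,H]$. By Lemma 10 and Minkowski's inequality,
$$\{\mathbb E(g-\vartheta H)^2\}^{1/2}\le\sqrt{\mathcal R}+o(1), \tag{20}$$
whether the data come from the prior mixture of $\mathbb P_\Delta$ or of $\mathbb P_{\Delta_0}$.

Let $\mu(\vartheta)$ be the mean of $g$ under the first mixture. It is a polynomial in $\vartheta$, and (20) gives
$$\mu(1)-\mu(-1)\ge2H-2\sqrt{\mathcal R}-o(1).$$
Differentiate the product of the sign densities. Chains of equal length are exchangeable and $\bar{\mathbb E}W=0$, so
$$\mu'(\vartheta)=\mathbb E\,\bar{\mathbb E}\big\{W\,\mathbb E_{\Delta_0+\Delta_1}(g-\vartheta H)\big\},$$
where the outer expectation is over $\Delta_0$.

For fixed $\tau$ the integrand is bounded, so the event $\|\Delta_0\|>4\tau$ contributes $o(1)$. On its complement, $\|\Delta_0+\Delta_1\|\le C\tau\le r_0$. There we change measure to $\mathbb P_{\Delta_0}$. Cauchy–Schwarz, Lemma 11 and (20) give
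$$\mu'(\vartheta)\le H\sqrt{\mathcal R/v}+o(1).$$
Integrating over $[-1,1]$ and taking limits yields $\liminf_n\sqrt{\mathcal R}\ge(H^{-1}+v^{-1/2})^{-1}$. Finally, $v^{-1/2}\to\sqrt{1-\delta}/s$ as $\bar\ell\to\infty$. ∎

### B.2 Key Lemmas

A sum of chains has the form $\tau UJU^T$. The matrix $U$ has one column for each vertex of each chain. The matrix $J$ is the block diagonal signed adjacency matrix of the paths, so $\|J\|\le2$. The number of columns of $U$ does not depend on $n$.

**Proof of Lemma 10.** Distinct interior vectors have inner products $O_P(n^{-1/2})$, with or without the weight $R$. Their inner products with $a$ and $b$ are of the same order. The end vectors have norm $O(n^{-1/4})$. Hence, as $n\to\infty$,
$$\|U\|^2\le1+o_P(1),\qquad U^TRU\to\delta\Pi\ \text{ in probability},$$
where $\Pi$ projects onto the interior vertices. This proves the norm bound.

The interior entries of $n^{1/4}U^Ta$ and $n^{1/4}U^Tb$ also tend to zero in probability. At the two ends of any chain, these vectors have entries $(\|a\|^2,a^Tb)$ and $(a^Tb,\|b\|^2)$, respectively.

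Substitute into the geometrically convergent series (19). Up to an error vanishing in probability, $\psi(\Delta)$ is a sum over chains. Within a chain, it is a sum over walks that start and finish at ends and otherwise visit only interior vertices. A walk of length $p$ has weight $(-\tau)^p\delta^{p-1}$, times its edge signs and its end factors.

A closed walk crosses each edge an even number of times. A walk between opposite ends crosses each edge an odd number of times. A chain of length $\ell$ therefore contributes $\alpha_\ell+\pi\beta_\ell$, with deterministic coefficients
$$\alpha_\ell=O(\tau^2),\qquad\beta_\ell=s_{tk}^2\{(-\tau)^\ell\delta^{\ell-1}+O(\tau^{\ell+1})\}.$$

Put $\psi_0=\sum_\ell N_\ell\alpha_\ell$. Since $\mathbb E\pi=(-1)^\ell\vartheta$, the total contribution has mean $\psi_0+\vartheta H+o(1)$. Its variance is at most $\sum_\ell N_\ell\beta_\ell^2=O(\tau)$. Deleting one chain of each length changes it by $O(\tau)$. ∎

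**Proof of Lemma 11.** Let $\Delta_1=\tau UJU^T$, and use primes for an independent copy. Put $\Omega=(I+\Delta_0)^{-1}=I+O(\tau)$ and $G=\sqrt n\,U^T\Omega U'$. A Gaussian integral gives
$$\mathbb E_{\Delta_0}(\mathcal L\mathcal L')=\det(I-\Omega\Delta_1\Omega\Delta_1')^{-n/2}=\det(I-\tau^2JGJ'G^T/n)^{-n/2}. \tag{21}$$

We have $\|G\|^2\le Cn$ surely. Each entry of $G$ is either bounded or, conditionally on one of its two vectors, a Rademacher sum with bounded coefficient norm. Thus $\mathbb E\exp(c\|G\|^2)\le C$. The logarithm of (21) is
$$\tfrac12\tau^2\operatorname{tr}(JGJ'G^T)+O(\tau^4\|G\|^4/n),$$
and both terms are $O(\tau^2\|G\|^2)$. For small $\tau$, (21) therefore equals
$$\exp\Big(\tau^2\sum_{e,e'}\epsilon_e\epsilon'_{e'}M_{ee'}\Big),\qquad M_{\{i,i'\}\{j,j'\}}=G_{ij}G_{i'j'}+G_{ij'}G_{i'j}, \tag{22}$$
up to an error $O(1/n)$ in $L^1$. The sum runs over the edges of the two copies.

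For an edge set $\mathcal I$, put $\mathcal L_{\mathcal I}=\bar{\mathbb E}(\mathcal L\prod_{e\in\mathcal I}\epsilon_e)$. Multiply (22) by the signs in $\mathcal I$ and the primed signs in $\mathcal I'$, and expand the exponential. Averaging over the signs removes all terms of degree less than $\max(|\mathcal I|,|\mathcal I'|)$. Hence
$$\mathbb E_{\Delta_0}(\mathcal L_{\mathcal I}\mathcal L_{\mathcal I'})=O\big(\tau^{2\max(|\mathcal I|,|\mathcal I'|)}\big)+O(1/n). \tag{23}$$
For the edge set $\mathcal I_\ell$ of the chain of length $\ell$, the leading term is a permanent:
$$\mathbb E_{\Delta_0}\mathcal L_{\mathcal I_\ell}^2=\tau^{2\ell}\,\mathbb E\operatorname{per}(M_{ee'})_{e,e'\in\mathcal I_\ell}+O(\tau^{2\ell+2})+O(1/n). \tag{24}$$

Expand this permanent into products of entries of $G$. Each product defines a bipartite multigraph between the two copies of the chain, in which interior vertices have degree two and ends have degree one. Its components are cycles and paths, and they involve independent vectors. Since $\mathbb Euu^T=R_0/n$:

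- a cycle on $2p$ vertices has expectation $n^{-p}\operatorname{tr}\{(R_0\Omega)^{2p}\}=O(n^{1-p})$;
- a path with $p$ interior vertices has expectation $O(n^{-p/2})$.

The only products that survive as $n\to\infty$ consist of double edges between interior vertices and single edges between ends. Such a product defines an isomorphism of the two chains, which is either the identity or the reversal. Each double edge contributes $\delta+o(1)$. The ends contribute $\|a\|^2\|b\|^2+O(\tau)$ for the identity and $(a^Tb)^2+O(\tau)$ for the reversal. The expected permanent is therefore $s^2\delta^{\ell-1}+o(1)$.

Now expand $W$. Its terms are sign products over sets $\mathcal I\supseteq\mathcal I_\ell$, with coefficients $O(\tau^{-\ell})$. By (23), a pair of terms contributes $o(1)$ unless $\ell=\ell'$ and $\mathcal I=\mathcal I'=\mathcal I_\ell$. By (24), the remaining pairs sum to
$$\sum_\ell N_\ell^2\tau^{2\ell}s^2\delta^{\ell-1}+o(1)=H^2/v+o(1).\qquad∎$$

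## Appendix C. Proof of Corollary 3

We may assume $s_0\lambda\le\min(c_1/8,1/2)$, since the bound is otherwise trivial. Write $\theta_l=\Theta^*e_l$ and $\|v\|_{\mathbf C}^2=v^T\mathbf C^*v$.

Condition on the event of Lemma 5 for the first half of the data. Each entry of $\hat{\mathbf C}-\mathbf C^*$ and of $(\hat{\mathbf C}-\mathbf C^*)\Theta^*$ is an average of independent centered variables. Each of these is a difference of two products of Gaussian variables with bounded variances. By Bernstein's inequality, all entries are at most $\lambda$ in absolute value with probability $1-Cn^{-3}$.

On this event $\theta_l$ is feasible. So $\|\hat\theta_l\|_1\le\|\theta_l\|_1\le\sqrt{s_0}/c_1$, and $h=\hat\theta_l-\theta_l$ satisfies $\|h\|_1\le2\sqrt{s_0}\|h\|$. Consequently
$$\|h\|_{\mathbf C}^2\le2\lambda\|h\|_1+\lambda\|h\|_1^2\le4\lambda\sqrt{s_0/c_1}\,\|h\|_{\mathbf C}+\tfrac12\|h\|_{\mathbf C}^2,$$
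which gives $\|h\|_{\mathbf C}^2\le Cs_0\lambda^2$.

We now use Maurey's sampling argument. Average the vectors $\|\hat\theta_l\|_1\operatorname{sign}(\hat\theta_{l,j})e_j$ over the drawn indices $j$. The average is supported on $J$ and has mean $\hat\theta_l$. Its expected squared $\mathbf C$-distance from $\hat\theta_l$ is at most $c_2\|\hat\theta_l\|_1^2\log n/n$. The $\mathbf C$-orthogonal projection $\theta_l^J$ of $\theta_l$ onto vectors supported on $J$ therefore satisfies
$$\mathbb E\|\theta_l-\theta_l^J\|_{\mathbf C}^2\le Cs_0\lambda^2.$$

The submodel on $J$ has precision matrix $\Theta^J=(\mathbf C^*_{JJ})^{-1}$, whose $l$th column is $\theta_l^J$. Hence
$$\Theta^*_{tk}-\Theta^J_{tk}=(\theta_t-\theta_t^J)^T\mathbf C^*(\theta_k-\theta_k^J),\qquad\mathbb E|\Theta^*_{tk}-\Theta^J_{tk}|\le Cs_0\lambda^2.$$

This submodel satisfies Assumptions 1 and 2 and has effective dimension at most $Cn/\log n$. Conditionally on the first half and on $J$, Theorem 1 applies with $\varepsilon=1/2$ to the statistic centered at $\Theta^J_{tk}$. It also gives $\hat\sigma_{tk}\ge c$ with probability $1-C/\sqrt n$. Since $\Phi$ is Lipschitz, moving the center to $\Theta^*_{tk}$ adds at most $C\sqrt n|\Theta^*_{tk}-\Theta^J_{tk}|+C/\sqrt n$ to the Kolmogorov distance. Taking expectations completes the proof. ∎
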